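# From QMDP to Bayes-Optimal Planning: POMCPOW Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** POMCPOW is a standard online planner for POMDPs with continuous observations. It was introduced in 2018 to remove the QMDP bias of unweighted tree search, and its convergence was left unproved. Later guarantees concern modified algorithms. We prove that POMCPOW, with its logarithmic bonus, averaged backups and growing particle pools, converges almost surely to the optimal value. With finitely many actions and bounded state-action rewards, the only assumption is that each observation's likelihood is a bounded function of the state. Continuous actions are covered under a tightness condition, without which the algorithm can converge to the QMDP value. With a polynomial bonus we obtain a polynomial rate that involves neither smoothness nor dimension. The proof extends the path decoupling and test-function recursion of Tan and Xu from non-adaptive trees to adaptive ones.

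## 1 Introduction

A partially observable Markov decision process (POMDP) models control when the state is seen only through noise [7]. Optimal actions depend on the belief, the posterior law of the state. Online planners such as POMCP [16] grow a search tree from simulations and represent the belief at each node by the states that pass through it.

Continuous observations break this representation. No observation is generated twice, so each node holds one state and the search plans as though that state were revealed. This is the QMDP approximation [13], which never pays for information. Sunberg and Kochenderfer [17] proved that progressive widening alone does not remove the defect. Their remedy, POMCPOW, sends simulated states to existing observation nodes, weights them by likelihood, and resamples. They left its convergence open.

Three mechanisms interact in POMCPOW: *selection, widening and filtering*. Existing theorems change at least one. Sparse sampling replaces adaptive selection by exhaustive expansion [10, 11]. Particle-belief planners attach a fixed number of particles to each node [12]. The closest result, by Kong and Indelman [9], is a finite-time bound for Voro-POMCPOW, which groups observations into Voronoi cells and uses polynomial bonuses calibrated by depth.

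Our starting point is the tree search analyzed by Tan and Xu [18] in their work on POMDP regret. They decouple the paths of different simulations, so that the particles pooled at a node have the right law. They unroll Bayes updates into linear test functions, and they measure the effect of revealing the state by a Jensen gap. Their tree bins observations, and their decoupling requires a selection rule that ignores the tree's statistics. POMCPOW does neither. We ask:

> *Does POMCPOW, without modification, converge to the optimal value?*

### 1.1 Our Contributions

1. **Almost sure convergence.** The answer is yes, for every exploration constant, all widening exponents in $(0,1)$, and arbitrary rollouts (Theorem 1). We assume no mixing, continuity or lower bound on densities. To our knowledge this is the first convergence proof for POMCPOW.

2. **Finite-budget bounds.** The sampling part of the overestimation decays polynomially. With a polynomial bonus the bound becomes two-sided, with an exponent independent of dimension (Theorem 2 and Corollary 1).

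3. **Path decoupling for adaptive trees.** Selection may read every statistic of the tree, provided it does not read the state being simulated. The labels on one path can then be decoupled from the particles at bounded cost, and failure bounds for sibling subtrees multiply.

4. **The limits of the result.** Without tightness over actions, the whole Jensen gap can survive. Merging repeated discrete observations also gives a wrong limit (Proposition 1).

Sections 2 and 3 define the problem and the algorithm. Section 4 states the results, and Appendix B proves them.

## 2 Problem Formulation

**POMDP model.** The state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$ are standard Borel. The initial state has law $b_0$. Action $a$ in state $s$ earns $r(s,a)\in[0,1]$ and leads to $s'\sim P(\cdot\mid s,a)$. The observation has density $Z(o\mid s,a,s')$ with respect to a $\sigma$-finite measure $\lambda$. All these objects are jointly measurable. The planning depth is $d\ge1$ and the discount is $\gamma\in(0,1]$. We write $\mu(f)=\int f\,d\mu$.

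**Belief states.** A history $h$ is a sequence of $|h|$ action-observation pairs. Starting from $b_\emptyset=b_0$, define
$$
p(o\mid h,a)=\iint Z(o\mid s,a,s')\,P(ds'\mid s,a)\,b_h(ds),
$$
$$
b_{hao}(f)=\frac{1}{p(o\mid h,a)}\iint f(s')Z(o\mid s,a,s')\,P(ds'\mid s,a)\,b_h(ds).
$$
If the denominator vanishes, set $b_{hao}=b_h$.

**Value functions.** Actions are supplied in one of two ways. They are *listed* if $\mathcal A$ is finite and every action is tried; we then let $\rho_h$ be uniform. They are *sampled* if candidates at history $h$ are drawn from a given kernel $\rho_h$. Put $V(h)=0$ when $|h|=d$, and otherwise
$$
Q(h,a)=b_h(r(\cdot,a))+\gamma\int V(hao)\,p(o\mid h,a)\,\lambda(do),
\qquad V(h)=\operatorname*{ess\,sup}_{a\sim\rho_h}Q(h,a).
$$
For listed actions this is the Bellman optimality recursion. The same holds for sampled actions when each $\rho_h$ has full support and each $Q(h,\cdot)$ is lower semicontinuous.

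## 3 The POMCPOW Algorithm

The tree alternates between *belief nodes* $v$, labelled by observations, and *action nodes* $z$, labelled by actions. Every node has a visit count $N(\cdot)$. Action nodes store a mean return $\widehat Q(z)$. Belief nodes other than the root store a *pool* of weighted states.

**Widening.** After $n$ visits an action node has $K_o(n)$ children, where
$$K_o(0)=0,\qquad K_o(n+1)=K_o(n)+\mathbf 1\{K_o(n)\le k_on^{\alpha_o}\},$$
with $k_o>0$ and $\alpha_o\in(0,1)$. Induction gives
$$\min(1,k_o/2)\,n^{\alpha_o}\le K_o(n)\le k_on^{\alpha_o}+1. \tag{1}$$
For sampled actions, define $K_a$ in the same way from $k_a>0$ and $\alpha_a\in(0,1)$. For listed actions, put $K_a(n)=\min(n,|\mathcal A|)$ and $\alpha_a=0$.

**Selection.** The bonus uses a nondecreasing function $\beta\ge0$ with $\beta(n)\to\infty$ and $\beta(n)=O(n^{(1-\alpha_a)/2})$. POMCPOW takes $\beta(n)=c^2\log n$ with $c>0$.

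**Algorithm 1.** Each simulation draws $s\sim b_0$ and calls Simulate$(s,\text{root})$. At a node $v$ with history $h$, Simulate$(s,v)$ proceeds as follows.

1. If $|h|=d$, return $0$.
2. If $K_a(N(v)+1)>K_a(N(v))$, add an action child, drawn from $\rho_h$ or taken next from the list.
3. Select the child $z$ maximizing $\widehat Q(z)+\sqrt{\beta(N(v))/N(z)}$. This score is $+\infty$ if $N(z)=0$, and ties go to the oldest child. Let $a$ be its label.
4. Draw $s'\sim P(\cdot\mid s,a)$.
5. If $K_o(N(z)+1)>K_o(N(z))$, draw $o\sim Z(\cdot\mid s,a,s')$. Create a child labelled $o$ whose pool holds $s'$ with weight $Z(o\mid s,a,s')$. Let $R$ be a rollout value.
6. Otherwise choose a child $v'$ of $z$ uniformly, with label $o$. Add $s'$ to its pool with weight $Z(o\mid s,a,s')$. Draw $s''$ from that pool in proportion to weight, and let $R=\text{Simulate}(s'',v')$.
7. Increment $N(v)$ and $N(z)$. Average $r(s,a)+\gamma R$ into $\widehat Q(z)$ and return it.

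The rollout value is any number in $[0,d-|h|-1]$, and it may depend on the hidden state. When observations and sampled actions have atomless laws, labels never repeat and this is the algorithm of [17]. With atoms, Algorithm 1 keeps repeated labels as separate children, whereas [17] merges them (see Section 4.2).

After $N$ simulations, $\widehat V_N$ is the mean return at the root, $\widehat Q_N(a)$ is the mean return of root action $a$, and $\hat a_N$ is a most visited root action.

## 4 Error Analysis and Convergence Guarantee

Throughout, $C<\infty$ and $\kappa\in(0,1)$ are constants that may change between lines. They depend only on $d$ and the *tuning*: $k_o,\alpha_o,k_a,\alpha_a,\beta$, and $|\mathcal A|$ when actions are listed.

### 4.1 Assumptions and main result

**Assumption 1.**

(i) *Bounded likelihoods.* There is a measurable $g:\mathcal A\times\mathcal O\to(0,\infty)$ with $Z(o\mid s,a,s')\le g(a,o)$ for all $s,a,s',o$.

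(ii) *Tightness.* Call $o$ *$\eta$-typical* for $(h,a)$ if $p(o\mid h,a)\ge\eta\,g(a,o)$. Let $\omega(\eta)$ be the supremum, over randomized history-dependent policies, of the probability that one of the first $d$ observations is not $\eta$-typical. Then $\omega(\eta)\to0$ as $\eta\to0$.

Part (i) is standard in particle filtering [5]. Part (ii) is often automatic.

**Lemma 1.** Given (i), part (ii) holds in each of the following cases.

(a) $\mathcal A$ is finite.

(b) $G:=\sup_a\int g(a,o)\,\lambda(do)<\infty$. In this case $\omega(\eta)\le dG\eta$.

(c) $\lambda$ is Lebesgue measure on $\mathbb R^k$, $g$ is constant, and the laws of the first $d$ observations are tight over policies.

**Theorem 1 (Convergence of POMCPOW).** Under Assumption 1, almost surely,
$$\widehat V_N\to V(\emptyset)\qquad\text{and}\qquad Q(\emptyset,\hat a_N)\to V(\emptyset).$$
For listed actions, almost surely $\widehat Q_N(a)\to Q(\emptyset,a)$ for every $a$. Hence every maximizer of $\widehat Q_N$ is optimal for all large $N$.

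The quantitative version brackets $V$ between two values that stop at the first atypical observation. Fix $\eta,\xi\in(0,1)$ and put $V^\pm(h)=0$ when $|h|=d$. For typical $o$, let $U^\pm(h,a,o)=V^\pm(hao)$. For atypical $o$, let $U^+=d-|h|-1$ and $U^-=0$. Define
$$
Q^\pm(h,a)=b_h(r(\cdot,a))+\gamma\int U^\pm(h,a,o)\,p(o\mid h,a)\,\lambda(do),
\qquad V^+(h)=\operatorname*{ess\,sup}_{a\sim\rho_h}Q^+(h,a).
$$
For listed actions let $V^-(h)=\max_aQ^-(h,a)$. For sampled actions let $V^-(h)$ be the largest $q$ with $\rho_h\{a:Q^-(h,a)\ge q\}\ge\xi$. Put $\Delta(\eta,\xi)=V(\emptyset)-V^-(\emptyset)$.

**Theorem 2 (Finite budgets).** Suppose Assumption 1(i) holds, and let $\varepsilon,\delta,\eta,\xi\in(0,1)$. There is an $N_0$, depending only on these four numbers, $d$ and the tuning, such that with probability at least $1-\delta$,
$$
\widehat V_N-V(\emptyset)\le
\underbrace{d\,\omega(\eta)}_{\text{truncation}}
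+\underbrace{C\eta^{-d}N^{-\kappa}\log\frac{eN}{\eta\delta}}_{\text{particles and widening}}
\qquad\text{for all }N\ge1,
$$
$$
V(\emptyset)-\widehat V_N\le
\underbrace{\Delta(\eta,\xi)}_{\text{truncation}}+\underbrace{\varepsilon}_{\text{search}}
\qquad\text{for all }N\ge N_0 .
$$
Here $\Delta(\eta,\xi)\to0$ as $\eta,\xi\to0$, and $\Delta\le d\,\omega(\eta)$ for listed actions. If $\beta(n)=c^2n^\zeta$ with $0<\zeta\le(1-\alpha_a)/2$, then $N_0\le\big(C\log(e/\delta)/(\varepsilon\eta\xi)\big)^C$.

**Corollary 1.** Suppose actions are listed, $G<\infty$, and $\beta(n)=c^2n^\zeta$ with $0<\zeta\le1/2$. With probability at least $1-\delta$,
$$|\widehat V_N-V(\emptyset)|\le\varepsilon\qquad\text{for all }N\ge\big(CG\log(e/\delta)/\varepsilon\big)^C.$$

**Reading the bound.** QMDP bias is an overestimate, so the first inequality shows that POMCPOW removes it. The second shows that the search finds good actions, and only this part uses the bonus. In Corollary 1 the model enters through $G$ and $|\mathcal A|$ alone. By comparison, the binning rate $N^{-1/(d\,d_o+2)}$ of [18] requires a Lipschitz likelihood and depends on the observation dimension $d_o$.

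**Technical challenges.** First, a pool must be accurate for test functions whose labels were generated from that same pool. We compare those labels with independent ones drawn from the true model. Second, logarithmic exploration guarantees a neglected action only about $\log N$ visits. This is too few for a union bound over the whole tree, so we allow a small fraction of subtrees to fail. Third, sibling subtrees are dependent, because they share a pool and influence each other's visit times. We bound their failures by supermartingales that never move at the same time and can therefore be multiplied.

### 4.2 Understanding the structural bias

**Proposition 1.** Let $d=2$, $\gamma=1$, $\beta(n)=c^2\log n$, and let rollouts return zero.

(a) There is a POMDP with sampled actions and atomless observations that satisfies Assumption 1(i) and has $V(\emptyset)=1$, yet $\widehat V_N\to3/2$ in probability. The limit is its QMDP value.

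(b) Suppose repeated observations are merged as in [17]. There is a POMDP with two states, actions and observations for which $V(\emptyset)=5/4$, yet $\widehat V_N\to7/5$ almost surely.

In (a), some actions measure an irrelevant coordinate so precisely that each pool below them has one particle of positive weight. Their subtrees collect the whole Jensen gap of $1/2$, and action widening keeps supplying new actions of this kind. Thus Assumption 1(ii) cannot be dropped. The elementary effect in (b) is that the likelihood is counted twice, once in choosing the child and once in the weight. Keeping repeated labels separate repairs it, by Theorem 1.

## 5 Discussion

Likelihood weighting removes the QMDP bias of tree search even when the tree, the pools and the search policy all adapt together. No partition of the observation space or change of bonus is needed for convergence.

**Limitations.** For the logarithmic bonus our $N_0$ is a tower of exponentials of height $O(d)$, and the exponent in Corollary 1 is not optimized. We treat rewards $r(s,a)$. The pseudocode of [17] also evaluates rewards at a resampled successor state, which we do not cover. With sampled actions, our decision guarantee is for the most visited action, since a newly added action can have a large mean by chance. Unbounded likelihood functions remain open.

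## A Further Related Work

**Tree search.** The logarithmic bonus comes from UCT [8], whose transient behavior can be extremely slow [4]. Polynomial bonuses give rates in fully observed problems, with progressive widening [1] and without it [15]. For a variant of POMCPOW with belief-dependent rewards, [2] gives lower bounds on visit counts.

**Origins of the tools.** Growing samples that feed one another also appear in sequentially interacting MCMC [3]. Our certificates are the supermartingale form of upper probability [14]. Dominating an adaptively chosen label by a fixed law is the max-information argument of adaptive data analysis [6]. The recursion of test functions and the idea of decoupling paths come from [18], but we use no theorem of that paper.

## B Detailed Error Analysis and Proofs

We run the algorithm forever. Statements about visit counts refer only to counts that are reached. A node's *index* is its birth order among its siblings, and its *address* is the sequence of indices leading to it. Its *level* $\ell\in\{0,\dots,2d\}$ is its distance from the root. Let $S_u(n)$ be the total return of the first $n$ visits to $u$. Creating a belief node does not count as a visit.

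We write $V^\pm(u)$ for $V^\pm(h)$ at a belief node and for $Q^\pm(h,a)$ at an action node. In both cases $b_u=b_h$. All returns and values lie in $[0,d]$.

### B.1 Truncation Error

**Proof of Lemma 1.** Given $(h,a)$, the probability that the next observation is atypical and lies in a set $B$ is at most $\eta\int_Bg(a,o)\lambda(do)$. Taking $B=\mathcal O$ proves (b), and taking a large ball proves (c).

For (a), the law of the history under any policy is at most $|\mathcal A|^d$ times its law under uniform actions. Under that law each observation has positive predictive density almost surely. The probability of an atypical one therefore tends to zero. ∎

**Lemma 2.**

(a) $Q^+(\emptyset,a)\le Q(\emptyset,a)+d\,\omega(\eta)$ for every $a$. Hence $V^+(\emptyset)\le V(\emptyset)+d\,\omega(\eta)$.

(b) $Q^-\uparrow Q$ and $V^-\uparrow V$ pointwise as $\eta,\xi\downarrow0$.

(c) For listed actions, $\Delta\le d\,\omega(\eta)$.

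*Proof.* Backward induction gives $V^-\le V\le V^+$. With $o\sim p(\cdot\mid h,a)$,
$$(Q^+-Q)(h,a)\le d\Pr(o\text{ atypical})+\mathbb E\big[\mathbf 1\{o\text{ typical}\}(V^+-V)(hao)\big].$$
Draw $a$ from $\rho_h$ conditioned on $Q^+(h,a)>V^+(h)-\varepsilon'$. Then $(V^+-V)(h)\le\varepsilon'+\mathbb E(Q^+-Q)(h,a)$. Use this policy after any given first action, iterate the two inequalities, and let $\varepsilon'\to0$. This proves (a). The same argument along an optimal policy proves (c).

For (b), induct backwards. Monotone convergence gives $Q^-(h,a)\uparrow Q(h,a)$. If $q<V(h)$, then $\rho_h(Q^->q)\uparrow\rho_h(Q>q)>0$, so eventually $V^-(h)\ge q$. ∎

### B.2 Routes and Certificates

The *route* of a simulation is the sequence of nodes it visits. It is determined by the earlier tree, the action draws in line 2, and the child choices in line 6. None of these reads a state of the current simulation. Without changing the law of the algorithm, we may therefore run each simulation in the following *steps*.

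- First draw the route from the root downwards, using one step per random choice.
- Then take one step per action node on the route, from the top down. In it, draw $s$ from the current pool of the parent (from $b_0$ at the root), draw $s'$, draw $o$ if required, and update the child's pool.
- Finally perform the rollout, if there is one.

We use the filtration generated by these steps. A step *belongs to* an address $u$ if the part of the current route determined before the step contains $u$. This is known before the step. A step belonging to $u$ belongs to all its ancestors and to none of its siblings.

An event $E$ has *cost at most $p$ at $u$* if there is a nonnegative supermartingale $M$ with three properties: $M_0\le p$; it changes only at steps belonging to $u$; and $\liminf_\tau M_\tau\ge1$ on $E$. We call $M$ a *certificate*.

**Lemma 3.**

(a) An event of cost at most $p$ has probability at most $p$. A certificate at $u$ is also one at every ancestor of $u$.

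(b) Costs at $u$ add under countable unions.

(c) If $E_1,\dots,E_m$ have costs at most $p_1,\dots,p_m$ at distinct children of $u$, their intersection has cost at most $\prod_ip_i$ at $u$.

(d) Let $Y_1,\dots,Y_n\in[0,1]$ be revealed one at a time at steps belonging to $u$, where it is known before each step whether it reveals the next variable. Let $\bar Y_k$ be the conditional mean of $Y_k$ just before its step. For $t>0$, the event that all are revealed and $\sum_k(Y_k-\bar Y_k)\ge t$ has cost at most $e^{-2t^2/n}$ at $u$. The lower tail has the same bound.

*Proof.* Part (a) follows from Fatou's lemma and the definition. For (b), add the certificates. For (c), multiply them. At each step at most one factor can move, and which one is known in advance, so the product is a supermartingale.

For (d), put $\theta=4t/n$. After $k$ variables have been revealed, let
$$M=\exp\Big(-\frac{2t^2}n+\theta\sum_{i\le k}(Y_i-\bar Y_i)-\frac{k\theta^2}8\Big).$$
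Hoeffding's lemma makes this a supermartingale, and its final value is at least $1$ on the event. ∎

### B.3 Test Functions and Path Decoupling

Let $\mu_{u,k}$ be the distribution from which $s$ is drawn at the $k$th visit to $u$. It is either $b_0$ or a normalized pool. A pool has positive total weight almost surely, because its first particle generated its label. Define
$$(T_{a,o}f)(s)=\int\frac{Z(o\mid s,a,s')}{g(a,o)}f(s')\,P(ds'\mid s,a).$$
This operator maps $[0,1]$-valued functions to $[0,1]$-valued functions. For typical $o$,
$$b_h(T_{a,o}1)\ge\eta,\qquad b_{hao}(f)=\frac{b_h(T_{a,o}f)}{b_h(T_{a,o}1)}. \tag{2}$$

An action node with history $h$ and label $a$ has four *basic functions*, all with values in $[0,1]$:
$$1,\qquad r(\cdot,a),\qquad \psi^\pm(s)=\frac1d\iint U^\pm(h,a,o)Z(o\mid s,a,s')\,P(ds'\mid s,a)\,\lambda(do).$$

Let $z$ be an action node ever created in the subtree of $u$, possibly $u$ itself. Let $(a_1,o_1),\dots,(a_m,o_m)$ be the label pairs leading to the belief nodes strictly below $u$ on the path to $z$. If all these observations are typical, each basic function $\varphi$ of $z$ gives a *test* of $u$,
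$$f=T_{a_1,o_1}\cdots T_{a_m,o_m}\varphi. \tag{3}$$
Its *size* is $L_u(f)=1+\sum\log j$, where the sum is over the indices $j$ of all nodes strictly below $u$ on this path. Tests are indexed by the pair $(z,\varphi)$.

Now let $v$ be a belief node at a level strictly between $0$ and $2d$, with parent $z_0$ and last label pair $(a,o)$. Suppose its $k$th visit is visit $i_k$ of $z_0$, with transition $(s,s')$. Put
$$X_k(f)=\frac{Z(o\mid s,a,s')}{g(a,o)}f(s'),\qquad
D_n(f)=\sum_{k\le n}\big[X_k(f)-\mu_{z_0,i_k}(T_{a,o}f)\big].$$
The route is drawn before $(s,s')$, so for fixed $f$ each summand has conditional mean zero. The next lemma handles the dependence of tests on the particles.

**Lemma 4 (Path decoupling).** Fix the addresses of $v$ and of an action node $z$ below it, one of the four types of basic function, $n\ge1$ and $t>0$. The event that $z$ is created, gives a test $f$ of $v$, and $|D_n(f)|\ge t$ has cost at most $2\eta^{-d}e^{-2t^2/n}$ at $v$.

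*Proof.* Let $y$ be the sequence of labels below $v$ on the path to $z$. Every possible value of $y$, typical or not, defines a function $f_y$ by (3). For fixed $y$ this function is known once $v$ exists. Lemma 3(d) gives a certificate $M^y$ for $\{|D_n(f_y)|\ge t\}$ that starts at $p=2e^{-2t^2/n}$. Its explicit formula is jointly measurable in $y$.

Let $\nu$ be the law of $y$ when the history of $v$ is continued in the true model. Observations follow $p(\cdot\mid h,a)$, sampled actions follow $\rho_h$, and listed actions are fixed by the address. After step $\tau$, let $m_\tau\le d$ be the number of observation labels of $y$ not yet drawn. Let $I_\tau$ indicate that those already drawn are typical. Define
$$M_\tau=\eta^{-m_\tau}I_\tau\int M^y_\tau\;\nu(dy\mid\text{labels drawn so far}),$$
where conditioning uses the kernels that define $\nu$. Before $v$ exists, set $M_\tau=\eta^{-m_0}p$. This agrees with the formula at the moment $v$ is created.

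At a step that draws no label of $y$, the mixing law is unchanged, so the supermartingale inequality follows from Fubini's theorem. At a step that draws a label of $y$, no $M^y$ moves, because the pool of $v$ is updated at a different step. There are two cases.

- An action label has exactly the law that $\nu$ prescribes.
- An observation label has conditional density at most $g(a,o)$, whatever the pool contains. On typical observations this is at most $\eta^{-1}p(o\mid h,a)$. The decrease in $m_\tau$ cancels the factor $\eta^{-1}$.

Thus $M$ is a supermartingale that moves only at steps belonging to $v$. On the event in question it eventually equals $M^y$ at the realized $y$. ∎

For $x\ge1$, call $v$ *$x$-regular* if
$$|D_n(f)|\le xL_v(f)\,n^{3/4}\qquad\text{for all }n\text{ and all tests }f\text{ of }v. \tag{4}$$
The root and the nodes at level $2d$ are always regular.

At an action node $z$ with label $a$, let $s_k$ be the state at visit $k$. Let child $j$ be created at visit $n_j$ with label $o_j$, and put $U_j^\pm=U^\pm(h,a,o_j)$. Let $N_j(n)$ count the visits to child $j$ during the first $n$ visits to $z$. Let $\mathcal R_n$ be the deterministic set of visits $k\le n$ that create no child, and put
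$$W_j(n)=\sum_{k\in\mathcal R_n}\frac{\mathbf 1\{j\le K_o(k)\}}{K_o(k)}.$$
Call $z$ *$x$-regular* if, for all $n$ and $K$ and both signs,
$$\Big|\sum_{k\le n}\big[r(s_k,a)-\mu_{z,k}(r(\cdot,a))\big]\Big|\le xn^{3/4},\qquad
\Big|\sum_{j\le K}\big[U_j^\pm/d-\mu_{z,n_j}(\psi^\pm)\big]\Big|\le xK^{3/4}, \tag{5}$$
$$\sum_j|N_j(n)-W_j(n)|\le xn^{(3+\alpha_o)/4}. \tag{6}$$

**Lemma 5.** For every address $u$ and $x\ge1$, the event that $u$ is created and is not $x$-regular has cost at most $C\eta^{-d}e^{-x}$ at $u$.

*Proof.* By Lemma 4, a violation of (4) at count $n$ by a given test of size $L$ costs at most
$$2\eta^{-d}e^{-2x^2L^2\sqrt n}\le2e^4\eta^{-d}\,e^{-2x}e^{-2L}e^{-2\sqrt n}.$$
The factor $e^{-2L}$ is summable over addresses because $\sum_jj^{-2}<\infty$, and $e^{-2\sqrt n}$ is summable over $n$. The inequalities (5) are handled in the same way by Lemma 3(d).

Since $\sum_jN_j(n)=\sum_jW_j(n)$, the left side of (6) equals $2\max_B\sum_{j\in B}(N_j(n)-W_j(n))$, where $B$ ranges over subsets of $\{1,\dots,K_o(n)\}$. Apply Lemma 3(d) to the indicators that the chosen child lies in $B$. The total cost is at most
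$$\sum_{n\ge1}2^{K_o(n)}\exp\big(-x^2n^{(1+\alpha_o)/2}/2\big)\le Ce^{-x^2/4}\le Ce^{1-x},$$
by (1) and $\alpha_o<(1+\alpha_o)/2$. ∎

### B.4 Particle and Widening Error

The next two lemmas are deterministic. Put $\kappa_\ell=2^{-\ell-2}$. A node $u$ at level $\ell<2d$ is *$\Lambda$-accurate* if
$$|\mu_{u,k}(f)-b_u(f)|\le\Lambda L_u(f)\,k^{-\kappa_\ell}\qquad\text{for all }k\text{ and all tests }f\text{ of }u.$$
The root is $1$-accurate.

**Lemma 6 (Accuracy propagates).** Every action child of a $\Lambda$-accurate belief node is $C\Lambda$-accurate. If $z$ is a $\Lambda$-accurate action node, then every $x$-regular child of $z$ with a typical label and level less than $2d$ is $C(\Lambda+x)/\eta$-accurate.

*Proof.* Let the child $u$ have index $j$ and level $\ell$. Its $k$th visit is visit $i\ge\max(j,k)$ of its parent. A test $f$ of $u$ gives a test of the parent of size $L_u(f)+\log j$. This test is $f$ in the first case and $Tf$ in the second, where $T=T_{a,o}$. The parent's error on it at visit $i$ is at most
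$$\Lambda L_u(f)(1+\log i)\,i^{-2\kappa_\ell}\le C\Lambda L_u(f)\,k^{-\kappa_\ell}. \tag{7}$$
This proves the first claim.

For the second, let $X_0(f)\in[0,1]$ be the contribution of the pool's first particle, and put $A_n(f)=n^{-1}\sum_{k=0}^nX_k(f)$. Then $\mu_{u,n}(f)=A_n(f)/A_n(1)$. Summing (7) and using (4) gives
$$|A_n(f)-b_z(Tf)|\le C(\Lambda+x)L_u(f)\,n^{-\kappa_\ell}.$$
This also applies to the function $1$, which is a test of size $1$ given by the first action child of $u$. By (2),
$$b_z(T1)\,\big[\mu_{u,n}(f)-b_u(f)\big]=\mu_{u,n}(f)\big[b_z(T1)-A_n(1)\big]+\big[A_n(f)-b_z(Tf)\big].$$
Finally use $\mu_{u,n}(f)\in[0,1]$ and $b_z(T1)\ge\eta$. ∎

Consequently, a node at a level less than $2d$ is $C\eta^{-d}x$-accurate whenever its path from the root has only $x$-regular nodes and typical observations.

**Lemma 7 (One backup).** Let $z$ be a $\Lambda$-accurate, $x$-regular action node. For both signs and all $n$,
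$$\Big|\sum_{k\le n}r(s_k,a)+\gamma\sum_jN_j(n)U_j^\pm-nV^\pm(z)\Big|\le C(\Lambda+x)n^{1-\kappa}. \tag{8}$$
If a set $B$ of indices satisfies $|B\cap\{1,\dots,K\}|\le\theta K$ for all $K$, then
$$\sum_{j\in B}N_j(n)\le\theta n+xn^{1-\kappa}. \tag{9}$$

*Proof.* Let $z$ have level $\ell$. Its basic functions are tests of size $1$. By accuracy and (5), the reward sum is within $C(\Lambda+x)n^{1-\kappa_\ell}$ of $n\,b_z(r(\cdot,a))$. Since $n_j\ge j$, the mean $\bar U_K$ of $U_1^\pm,\dots,U_K^\pm$ is likewise within $C(\Lambda+x)K^{-\kappa_\ell}$ of $d\,b_z(\psi^\pm)=\int U^\pm p\,d\lambda$. Moreover,
$$\sum_jW_j(n)U_j^\pm=\sum_{k\in\mathcal R_n}\bar U_{K_o(k)}.$$
By (1), this is within $C(\Lambda+x)n^{1-\alpha_o\kappa_\ell}+Cn^{\alpha_o}$ of $n\int U^\pm p\,d\lambda$. Replacing $W_j$ by $N_j$ through (6) proves (8). For (9), note that $\sum_{j\in B}W_j(n)\le\theta n$ and use (6) again. ∎

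If $v_j$ are the children of $z$, then accounting for rollouts gives
$$0\le S_z(n)-\sum_{k\le n}r(s_k,a)-\gamma\sum_jS_{v_j}(N_j(n))\le dK_o(n). \tag{10}$$

### B.5 Overestimation

**Proposition 2.** Let $x\ge1$. With probability at least $1-C\eta^{-d}e^{-x}$, the $j$th root action $z_j$ satisfies, for all $j$ and $n$,
$$S_{z_j}(n)/n\le V^+(z_j)+C\eta^{-d}\big(x+\log(jn)\big)n^{-\kappa}.$$
On the same event, $\widehat V_N\le V^+(\emptyset)+C\eta^{-d}(x+\log N)N^{-\kappa}$ for all $N$.

*Proof.* Give each address $u$ the parameter $x_u=x+2\sum\log i$, summing over its indices $i$. By Lemma 5 and a union bound, every node is $x_u$-regular with the stated probability. Almost surely, every action child $z$ of a belief node $v$ also has $V^+(z)\le V^+(v)$, by the definition of the essential supremum.

Consider the subtree of $z_j$ just after its $n$th visit. Indices below $z_j$ are at most $n$, so its nodes are $X$-regular with $X=x+4d\log(jn)$. Those at levels less than $2d$ reached through typical observations are $\Lambda$-accurate, with $\Lambda=C\eta^{-d}X$. We claim that every node $u$ reached through typical observations, with current count $k$, satisfies
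$$S_u(k)\le kV^+(u)+C\Lambda k^{1-\kappa}.$$

Induct from level $2d$, where $S_u=0$. A node visited $k$ times has at most $Ck^\alpha$ children, where $\alpha=\max(\alpha_a,\alpha_o)<1$. By concavity their counts $k_i$ satisfy
$$\sum_ik_i^{1-\kappa}\le Ck^{1-\kappa(1-\alpha)}. \tag{11}$$
At a belief node, sum the children's bounds and apply (11). At an action node, an atypical child has total return at most $k_iU_i^+$ by the definition of $U^+$, so (8), (10) and (11) give the claim. The exponent is reduced at most $2d$ times. One more application of (11), at the root, gives the bound on $\widehat V_N$. ∎

### B.6 Underestimation

The following deterministic lemma needs a lower bound for only one child. It holds however the returns in $[0,d]$ are generated.

**Lemma 8 (Selection).** Let $J,m\ge1$, with $J\le|\mathcal A|$ for listed actions, and let $\varepsilon\in(0,1)$. Let $t_0$ be the first $t$ with $K_a(t)\ge J$ and $\beta(t)\ge4d^2m$. Consider a belief node $v$ after $n\ge(C(t_0+m)/\varepsilon)^C$ visits.

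(a) Each of its first $J$ children has at least $m$ visits.

(b) Suppose one of them has had mean return at least $q$ at every count of $m$ or more reached so far. Then $S_v(n)/n\ge q-\varepsilon$, and every most visited child has mean return at least $q-\varepsilon$.

*Proof.* Suppose one of the first $J$ children has fewer than $m$ visits when $N(v)=t\ge t_0$. Its score exceeds $\sqrt{\beta(t)/m}$. A child with at least $4m$ visits has score at most $d+\frac12\sqrt{\beta(t)/m}\le\sqrt{\beta(t)/m}$. The selected child therefore has fewer than $4m$ visits. The first $t$ visits contain at most $4mK_a(t)$ such selections. Choose $t_1\le(C(t_0+m))^{1/(1-\alpha_a)}$ with $t_1-t_0>4mK_a(t_1)$. Then (a) holds from time $t_1$ on.

For (b), we may assume $q\in[0,d]$. After time $t_1$ the largest score is always at least $q$. Let $z$ have $k$ visits, the last of them after time $t_1$. Its score just before that visit gives
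$$S_z(k)\ge kq-d-\sqrt{\beta(n)k}. \tag{12}$$
This is trivial when $k=1$. The remaining children have at most $t_1$ visits in total. Summing and applying Cauchy–Schwarz,
$$S_v(n)\ge nq-dt_1-dK_a(n)-\sqrt{\beta(n)K_a(n)\,n}\ge nq-dt_1-Cn^{(3+\alpha_a)/4}.$$
A most visited child has $k\ge n/K_a(n)>t_1$ visits, so (12) applies to it, with $\beta(n)/k\le Cn^{-(1-\alpha_a)/2}$. Both conclusions follow from the lower bound on $n$. ∎

Fix $x\ge1$ and $\theta\in(0,1)$. Put $J=|\mathcal A|$ for listed actions and $J=\lceil x/\xi\rceil$ for sampled actions. We define *sound* nodes from the bottom up. Nodes at level $2d$, and addresses that are never created, are sound.

- An action node is sound if it is $x$-regular and, for every $K$, at most $\theta K$ of its first $K$ children are unsound.
- A belief node $v$ is sound if it is $x$-regular and its first $J$ children are sound. If all $J$ are created, we also require one of them, $z$, to satisfy $V^-(z)\ge V^-(v)$.

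**Lemma 9.** The root is unsound with probability at most $C\big(J/(\theta\eta)\big)^de^{-x}$.

*Proof.* Let $p=C\eta^{-d}e^{-x}$ be the bound in Lemma 5. We construct a bound $p_\ell$ on the cost, at any address of level $\ell$, of its being unsound. Take $p_{2d}=0$.

At an action node, suppose that $m>\theta K$ of the first $K$ children are unsound. Then $m$ of the first $\lfloor m/\theta\rfloor$ children are unsound. By Lemma 3(b) and (c), the union of these events costs at most
$$\sum_{m\ge1}\binom{\lfloor m/\theta\rfloor}{m}p_{\ell+1}^m\le\sum_{m\ge1}\Big(\frac{e\,p_{\ell+1}}\theta\Big)^m .$$
This is at most $2ep_{\ell+1}/\theta$ when that number is at most $1$. Otherwise the constant certificate $1$ gives the same bound. We may therefore take $p_\ell=p+2ep_{\ell+1}/\theta$.

At a belief node, the last requirement is automatic for listed actions. A sampled action meets it with conditional probability at least $\xi$. After $i\le J$ draws, the process $(1-\xi)^{J-i}\mathbf 1\{\text{all }i\text{ draws fail}\}$ is thus a certificate, of cost at most $e^{-x}$. We may take $p_\ell=p+e^{-x}+Jp_{\ell+1}$. Iterating the two recursions proves the lemma. ∎

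**Proposition 3.** There are $n_1$ and $N_0$, with the dependence and bounds stated for $N_0$ in Theorem 2, such that the following hold with probability at least $1-\delta$.

(a) The first root action $z$, and every root action if actions are listed, has $S_z(n)/n\ge V^-(z)-\varepsilon$ for all $n\ge n_1$.

(b) For all $N\ge N_0$, both $\widehat V_N$ and $\widehat Q_N(\hat a_N)$ are at least $V^-(\emptyset)-\varepsilon$.

*Proof.* Put $\varepsilon'=\varepsilon/(2d)$, $\theta=\varepsilon'/(2d)$ and $x=C\log\big(e/(\varepsilon\eta\xi\delta)\big)$. By Lemma 9 the root is sound with probability at least $1-\delta$, and we work on this event. Call a node *good* if its path from the root has only sound nodes and typical observations. Good nodes at levels less than $2d$ are $\Lambda$-accurate, with $\Lambda=C\eta^{-d}x$.

Let $\varepsilon_\ell=(2d-\ell)\varepsilon'$. We construct deterministic thresholds $m_\ell$ such that every good node $u$ at level $\ell$ satisfies
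$$S_u(n)/n\ge V^-(u)-\varepsilon_\ell\qquad\text{for all }n\ge m_\ell. \tag{13}$$
At level $2d$, take $m_{2d}=1$.

*Action nodes.* Every sound child $v_j$ of a good action node $z$ satisfies
$$S_{v_j}(k)\ge k(U_j^--\varepsilon_{\ell+1})-dm_{\ell+1}\qquad\text{for all }k.$$
If its label is typical and $k\ge m_{\ell+1}$, this follows from (13). Otherwise the right side is nonpositive. An unsound child satisfies $S_{v_j}(k)\ge kU_j^--dk$. Apply (8), (10), and (9) with $B$ the set of unsound children. This gives
$$S_z(n)\ge n\big(V^-(z)-\varepsilon_{\ell+1}-d\theta\big)-C\Lambda n^{1-\kappa}-dm_{\ell+1}K_o(n).$$
Since $d\theta=\varepsilon'/2$, the choice $m_\ell=(C\Lambda m_{\ell+1}/\varepsilon)^C$ gives (13).

*Belief nodes.* The first $J$ children of a good belief node $v$ are good. Once all of them exist, one has $V^-(z)\ge V^-(v)$. Apply Lemma 8 with $m=\lceil m_{\ell+1}\rceil$, $q=V^-(v)-\varepsilon_{\ell+1}$ and accuracy $\varepsilon'$. Let $m_\ell$ be the threshold in that lemma.

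Now take $n_1=m_1$ and $N_0=m_0$. Part (a) is (13) at level $1$, and part (b) is Lemma 8(b) at the root. If $\beta(n)=c^2n^\zeta$, then $t_0\le(CJm_{\ell+1})^C$. Each of the $2d$ recursion steps is then polynomial, which gives the stated bound. ∎

### B.7 Proofs of the Main Results

**Proof of Theorem 2.** Apply Proposition 2 with $x=C\log(e/(\eta\delta))$, so that it fails with probability at most $\delta/2$. Apply Proposition 3 with $\delta/2$. Lemma 2 supplies the truncation terms. ∎

**Proof of Corollary 1.** Use Theorem 2 with accuracy $\varepsilon/2$, $\xi=1/2$ and $\eta=\varepsilon/(2d^2G)$. Lemma 1(b) gives $d\,\omega(\eta)\le\varepsilon/2$. The remaining overestimation term is at most $\varepsilon/2$ in the stated range of $N$. ∎

**Proof of Theorem 1.** Fix $\eta,\xi$ and let $\varepsilon,\delta\to0$ in Theorem 2. Almost surely,
$$V^-(\emptyset)\le\liminf_N\widehat V_N\le\limsup_N\widehat V_N\le V(\emptyset)+d\,\omega(\eta).$$
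Letting $\eta,\xi\to0$ along a sequence gives $\widehat V_N\to V(\emptyset)$.

The action $\hat a_N$ has index at most $N$ and at least $N^{1-\alpha_a}/C$ visits. Proposition 2 and Lemma 2(a) therefore give, almost surely,
$$\widehat Q_N(\hat a_N)\le Q(\emptyset,\hat a_N)+d\,\omega(\eta)+o(1).$$
Combining this with Proposition 3(b) and taking the same limits gives $\liminf_NQ(\emptyset,\hat a_N)\ge V(\emptyset)$. Every root action has $Q(\emptyset,a)\le V(\emptyset)$ almost surely, which proves the second claim.

For listed actions, Lemma 8(a) shows that each root action is visited infinitely often. By Propositions 2 and 3(a), the limit points of $\widehat Q_N(a)$ lie in $[Q^-(\emptyset,a),Q^+(\emptyset,a)]$ almost surely. Lemma 2 and Assumption 1(ii) finish the proof. ∎

### B.8 Proof of Proposition 1

**(a)** The state is a constant pair $(y,\sigma)$, uniform on $(\mathbb R/\mathbb Z)\times\{0,1\}$. Actions are sampled uniformly from $(0,1)$. The reward is $1$ if $\sigma=\mathbf 1\{a>1/2\}$ and $0$ otherwise. The observation is uniform on the arc of length $e^{-1/a}$ centered at $y$, so Assumption 1(i) holds with $g(a,o)=e^{1/a}$. Observations carry no information about $\sigma$. Hence $V(\emptyset)=1$, while the QMDP value is $3/2$.

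The first rewards of the simulations are independent fair bits, so $\limsup_N\widehat V_N\le3/2$ almost surely.

For the lower bound, fix $\varepsilon,\delta$ and let $J=\lceil\log^2N\rceil$. With probability tending to one, one of the first $J$ root actions has label $a\le1/(2\log N)$. Let $z$ be the first such action. Indexed by its own visits, $z$ receives independent states from $b_0$. Each state sent to an existing child has positive weight with probability $e^{-1/a}\le N^{-2}$. So with probability at least $1-1/N$, during the first $N$ visits to $z$ every child passes down only its first particle.

Compare this with the POMDP whose observation is $\sigma$ itself. There, too, every child passes down a state with the same bit as its first particle. Returns depend on states only through their bits, so the two return sequences can be coupled to agree on the event above.

In the comparison model, the law of a root action's returns does not depend on its label, by symmetry. With $g=1$ and $\eta=\xi=1/2$, we have $Q^-(\emptyset,a)=3/2$. Proposition 3(a) gives an $m$, independent of $N$, such that with probability at least $1-\delta-o(1)$ the mean return of $z$ is at least $3/2-\varepsilon$ at every count from $m$ to $N$.

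The threshold in Lemma 8 for this $m$ and $J$ is polylogarithmic in $N$. Hence $\widehat V_N\ge3/2-2\varepsilon$ with probability at least $1-\delta-o(1)$.

**(b)** In [17], when the widening test passes and the generated observation equals an existing label, the simulation enters that child. It then weights and resamples as in line 6.

Let the state be a constant fair bit, and let the observation equal it with probability $3/4$. List the actions $\{0,1\}$ and put $r(s,a)=\mathbf 1\{a=s\}$. Then $V(\emptyset)=1/2+3/4=5/4$.

Each root action is visited infinitely often by Lemma 8(a). It has at most two children, so the widening test eventually always passes. From then on, the particles entering the child labelled $o$ are independent and equal $o$ with probability $3/4$. They receive weight $3/4$ if they equal $o$ and $1/4$ otherwise. The weighted fraction equal to $o$ therefore tends to
$$\frac{(3/4)^2}{(3/4)^2+(1/4)^2}=\frac9{10}.$$

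The child's action is determined before its state is drawn, and both actions are tried infinitely often. By the strong law for bounded martingale differences, their mean rewards tend to $9/10$ and $1/10$. Lemma 8(b) then shows that the child's mean return tends to $9/10$. Adding the first reward gives $\widehat V_N\to1/2+9/10=7/5$ almost surely. ∎
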